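# A short proof of Ky Fan convergence rates for Tikhonov regularization with sparsity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the Gerth–Ramlau error bound in the Ky Fan metric for Tikhonov regularization with a Besov penalty, $1\le p\le 2$. The noise is Gaussian with finitely many components, and the operator satisfies a weighted lower bound in the wavelet basis. The solution lies in a Besov ball or is drawn from either of their two priors. The proof bounds the error by a power of one scalar random variable and applies Markov's inequality once. The bound then holds for every regularization parameter, with an explicit constant. In the discretized setting we also prove convergence under their parameter choice rule, after correcting one term in the version shown in their 2013 talk. An example shows that a correction is necessary.

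**Overview**

1. Introduction
2. A convergence theorem
3. Convergence rates
4. Examples

## 1 Introduction

### Starting question

*How much deterministic theory, and how much probability, do the stochastic convergence results of Gerth and Ramlau [1] require?*

### The model

We identify a function with its coefficients in an orthonormal basis $\{\psi_\lambda\}_{\lambda\in\Lambda}$, where $\Lambda$ is finite or countable. Let $A:\ell^2(\Lambda)\to\mathcal Y$ be bounded and linear, where $\mathcal Y$ is a real Hilbert space containing Euclidean $\mathbb R^m$. The data are

$$y^\sigma=Ax^\dagger+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_m),\qquad 0<\sigma\le1 .$$

The solution $x^\dagger$ is deterministic, or random and independent of $\xi$. The discretized problem of [1] is the case $|\Lambda|=n$, $\mathcal Y=\mathbb R^m$. As in [1], the discretization error is not studied.

The penalty is

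$$\Phi(x)=\sum_{\lambda\in\Lambda}w_\lambda|x_\lambda|^p,\qquad 1\le p\le2,\qquad w_\lambda\ge c>0 .$$

### Besov spaces and priors

For a wavelet basis in dimension $d$, let $|\lambda|\in\mathbb N_0$ be the scale of $\psi_\lambda$. The Besov penalty is

$$\Phi(x)=\|x\|_{s,p}^p=\sum_\lambda 2^{\varsigma p|\lambda|}|x_\lambda|^p,\qquad \varsigma=s+d\Big(\frac12-\frac1p\Big)\ge0 .$$

Given $\alpha>0$, let $(X_\lambda)$ be independent with density proportional to $e^{-\alpha|t|^p/2}$, following [6]. Fix $\varrho>0$. The analysis in [1] involves an a-priori bound and two random models. We cover all three, and attach a number $N$ to each.

- **(M0), a-priori bound.** $\|x^\dagger\|_{s,p}\le\varrho$ almost surely. Put $N=0$.
- **(MI), finite model.** $|\Lambda|=n$ and $x^\dagger_\lambda=2^{-\varsigma|\lambda|}X_\lambda$. Put $N=n$.
- **(MII), infinite model.** There are $O(2^{jd})$ indices on scale $j$, and $x^\dagger_\lambda=2^{-(\varsigma+r-s)|\lambda|}X_\lambda$ with $r>s+d/p$. Put $N=\sum_\lambda2^{-(r-s)p|\lambda|}<\infty$.

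In (MI) and (MII) the law of $x^\dagger$ depends on $\alpha$, and

$$\Phi(x^\dagger)=\sum_\lambda b_\lambda|X_\lambda|^p\qquad\text{with}\quad 0<b_\lambda\le1,\quad \sum_\lambda b_\lambda=N. \tag{1}$$

### The maximum a-posteriori solution

Bayes' formula leads to the functional

$$J(x)=\sigma^{-2}\|Ax-y^\sigma\|^2+\alpha\Phi(x).$$

Up to the factor $\sigma^{-2}$, this is the Tikhonov functional with parameter $\hat\alpha=\alpha\sigma^2$. Throughout, $\alpha$ is deterministic and $x_\alpha$ denotes a measurable minimizer of $J$.

All our estimates use the random variable

$$Z:=J(x^\dagger)=\|\xi\|^2+\alpha\Phi(x^\dagger).$$

Both $x_\alpha$ and $x^\dagger$ belong to $\{x:J(x)\le Z\}$. In particular, both have residual at most $\sigma\sqrt Z$. Hence, for every realization,

$$\|A(x_\alpha-x^\dagger)\|\le2\sigma\sqrt Z,\qquad \max\{\Phi(x_\alpha),\Phi(x^\dagger)\}\le Z/\alpha . \tag{2}$$

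### The Ky Fan metric

Errors are measured by

$$\rho_K(x_1,x_2)=\inf\{\epsilon>0:\ \mathbb P(\|x_1-x_2\|>\epsilon)<\epsilon\},$$

which metrizes convergence in probability. Directly from the definition,

$$\mathbb P(\|x_1-x_2\|>a)\le b\quad\Longrightarrow\quad\rho_K(x_1,x_2)\le\max\{a,b\}. \tag{3}$$

### Earlier work

The rate theorem is due to Gerth and Ramlau [1, 2], and we use its formulation in [1]. The closest later treatment is by Gerth, Hofinger and Ramlau [3, §4.3]. These works transfer deterministic results to the stochastic setting, following Hofinger [7]. The rate is assembled from four parts:

- the worst-case estimate of Daubechies, Defrise and De Mol [4];
- the Ky Fan estimate for Gaussian noise of Neubauer and Pikkarainen [5];
- a separate tail estimate for each prior;
- an equation for $\alpha$ that balances the error against the two exceptional probabilities.

Below, the first part is replaced by (2) and Hölder's inequality. The other three are replaced by a single exponential moment of $Z$, which treats noise and prior together. No balancing is needed for the error bound, so it holds for every $\alpha$. Our proofs use no result from the cited papers.

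The individual tools are classical. Comparison with $x^\dagger$ followed by an interpolation or stability estimate occurs in [4, 8, 9]. Pathwise bounds followed by a tail estimate are common for white noise problems [10, 11]. Exponential moments of Besov priors are computed in [6]. Our contribution is the reduction to $Z$ and the shorter proof that results.

## 2 A convergence theorem

This section allows general weights $w_\lambda\ge c>0$. It is not needed for Section 3.

**Theorem 1** (cf. [1, 7]). *Let $x^\dagger$ not depend on $\sigma$. Assume that almost surely $\Phi(x^\dagger)<\infty$ and $x^\dagger$ is the only minimizer of $\Phi$ on $\{x:Ax=Ax^\dagger\}$. If $\alpha\to\infty$ and $\alpha\sigma^2\to0$ as $\sigma\to0$, then $x_\alpha\to x^\dagger$ almost surely. In particular, $\rho_K(x_\alpha,x^\dagger)\to0$.*

*Proof.* Fix a realization satisfying the assumptions. Then $\sigma^2Z\to0$ and $Z/\alpha\to\Phi(x^\dagger)$. Take any sequence $\sigma_k\to0$, with minimizers $x_k$. By (2),

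$$Ax_k\to Ax^\dagger,\qquad \limsup_k\Phi(x_k)\le\Phi(x^\dagger).$$

Since $c\|x\|^p\le\Phi(x)$, we may pass to a subsequence converging weakly, hence coordinatewise, to some $\bar x$. Then $A\bar x=Ax^\dagger$, and Fatou's lemma gives $\Phi(\bar x)\le\liminf_k\Phi(x_k)$. Therefore $\bar x=x^\dagger$ and $\Phi(x_k)\to\Phi(x^\dagger)$.

Now apply Fatou's lemma to the nonnegative terms

$$w_\lambda\big(2|x_{k,\lambda}|^p+2|x^\dagger_\lambda|^p-|x_{k,\lambda}-x^\dagger_\lambda|^p\big).$$

It gives $4\Phi(x^\dagger)\le4\Phi(x^\dagger)-\limsup_k\Phi(x_k-x^\dagger)$, so $\|x_k-x^\dagger\|\to0$. Every sequence $\sigma_k\to0$ has such a subsequence, which proves the claim. ∎

This contains the convergence theorem of [1], whose condition $|\ln\sigma|/\alpha\to0$ implies $\alpha\to\infty$. The weaker condition is also available through [3, Theorem 3.4]. The compactness argument is the usual deterministic one [4]. Writing the noise as $\sigma\xi$ lets us apply it without splitting the probability space.

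## 3 Convergence rates

From now on $\Phi=\|\cdot\|_{s,p}^p$. We assume that there are $A_l,\beta>0$ with

$$A_l^2\sum_\lambda2^{-2\beta|\lambda|}h_\lambda^2\le\|Ah\|^2\qquad\text{for all }h\in\ell^2(\Lambda). \tag{4}$$

The matching upper bound assumed in [1] is not needed. Put

$$\theta=\frac{\varsigma}{\beta+\varsigma},\qquad L=1+|\ln\sigma|,\qquad G(z)=2\Big(\frac{\sigma\sqrt z}{A_l}\Big)^{\theta}\Big(\frac z\alpha\Big)^{(1-\theta)/p}.$$

For fixed $\sigma$ and $\alpha$, the function $G$ is a positive multiple of $z^\gamma$, where $\gamma=\frac\theta2+\frac{1-\theta}p\in[\frac12,1]$.

### The error bound

**Theorem 2** (the rate of [1], for every $\alpha$). *Let $A$ satisfy (4), and let $x^\dagger$ follow (M0), (MI) or (MII). Then for all $0<\sigma\le1$ and all $\alpha>0$,*

$$\rho_K(x_\alpha,x^\dagger)\le C\,\mathcal R(\sigma,\alpha),$$

*where $C=\max\{8(m+N)A_l^{-\theta},\ \varrho^{\theta-1}\}$ and*

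$$\mathcal R(\sigma,\alpha)=\Big(\sigma\sqrt{1+|\ln\sigma|+\alpha\varrho^p}\Big)^{\frac{\varsigma}{\beta+\varsigma}}\bigg(\Big(\varrho^p+\frac{1+|\ln\sigma|}{\alpha}\Big)^{1/p}\bigg)^{\frac{\beta}{\beta+\varsigma}} .$$

*Proof. Step 1: the error is at most $G(Z)$.* Let $h=x_\alpha-x^\dagger$. Since $\beta\theta=\varsigma(1-\theta)$,

$$\|h\|^2=\sum_\lambda\big(2^{-2\beta|\lambda|}h_\lambda^2\big)^{\theta}\big(2^{2\varsigma|\lambda|}h_\lambda^2\big)^{1-\theta}\le\Big(\frac{\|Ah\|}{A_l}\Big)^{2\theta}\|h\|_{s,p}^{2(1-\theta)} .$$

Here we used Hölder's inequality, (4), and $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^p}$. By (2), $\|Ah\|\le2\sigma\sqrt Z$ and $\|h\|_{s,p}\le2(Z/\alpha)^{1/p}$. Thus

$$\|x_\alpha-x^\dagger\|\le G(Z). \tag{5}$$

*Step 2: the tail of $Z$.* Rescaling the integration variable gives

$$\mathbb E\,e^{\alpha|X_\lambda|^p/4}=\frac{\int_{\mathbb R} e^{-\alpha|t|^p/4}\,dt}{\int_{\mathbb R} e^{-\alpha|t|^p/2}\,dt}=2^{1/p}\le e .$$

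The case $p=2$, $\alpha=1$ of this identity gives $\mathbb E\,e^{\xi_i^2/4}\le e$. Since $b_\lambda\le1$, Jensen's inequality gives $\mathbb E\,e^{b_\lambda\alpha|X_\lambda|^p/4}\le e^{b_\lambda}$.

We multiply these bounds, using (1), independence and monotone convergence. In (M0) we use $\Phi(x^\dagger)\le\varrho^p$ in place of (1). In all three models,

$$\mathbb E\,e^{Z/4}\le e^{m+N+\alpha\varrho^p/4}.$$

Markov's inequality now yields

$$\mathbb P(Z>T)\le\sigma\qquad\text{for}\quad T=\alpha\varrho^p+4(m+N+|\ln\sigma|). \tag{6}$$

By (3), (5) and (6), $\rho_K(x_\alpha,x^\dagger)\le\max\{G(T),\sigma\}$. Since $T\le4(m+N)(L+\alpha\varrho^p)$ and $\gamma\le1$,

$$G(T)\le4(m+N)\,G(L+\alpha\varrho^p)=8(m+N)A_l^{-\theta}\,\mathcal R .$$

Finally, $\sigma\le\sigma^\theta\le\varrho^{\theta-1}\mathcal R$. ∎

In the discretized setting, (4) forces $n\le m$. So in each model $C$ can be bounded independently of $n$.

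### The parameter choice rule

Theorem 2 applies in particular to the parameter chosen in [1]. It remains to see whether the error tends to zero for that choice. From here on, all parameters other than $\sigma$ and $\alpha$ are fixed.

Let $a_m=\ln\frac{2^m}{2\pi m^2}$ and $\ell=a_m-2\ln\sigma$. Take $\sigma$ so small that $2\ell\ge L$, and put

$$E(\alpha)=G(2\ell+\alpha\varrho^p)=2\bigg(\frac{\sqrt2}{A_l}\,\sigma\sqrt{\ell+\frac{\alpha\varrho^p}2}\bigg)^{\theta}\Big(\varrho^p+\frac{2\ell}\alpha\Big)^{(1-\theta)/p}.$$

Let $\tau$ be either of the prior terms of [1]:

$$\tau_{\rm I}(\alpha)=\frac{\Gamma(\frac np,\frac{\alpha\varrho^p}2)}{\Gamma(\frac np)},\qquad \tau_{\rm II}(\alpha)=\kappa\,\alpha^{-1/p}.$$

The second is the Markov bound for the tail of the prior (MII). The value of its constant $\kappa>0$ plays no role. Both functions are continuous and positive, decrease to $0$, and satisfy $\tau(0+)\ge1$. The rule is

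$$f(\alpha):=\min\{1,E(\alpha)\}-q-\tau(\alpha)=0,\qquad q=\frac{\Gamma(\frac m2,\ell)}{\Gamma(\frac m2)}=\mathbb P(\|\xi\|^2>2\ell). \tag{7}$$

Note that $q\to0$ as $\sigma\to0$.

**A correction.** The rule displayed in [1] has the constant $q_0=\Gamma(\frac m2,m)/\Gamma(\frac m2)$ in place of $q$. The error bound holds for that version too, by Theorem 2. However, its assertion of convergence is false for fixed $m$, as Section 4 shows. The term $q$ is the tail probability belonging to the noise level $\ell$ that already appears in $E$. It is evidently the intended one, and we claim no novelty for (7).

**Theorem 3** (cf. [1]). *Under the assumptions of Theorem 2, equation (7) has a root for all small $\sigma$. Let $\alpha=\alpha(\sigma)$ be any choice of roots, and let $\sigma\to0$.*

*(a) If $\Lambda$ is finite, as in the discretized problem of [1], then $\rho_K(x_\alpha,x^\dagger)\to0$.*

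*(b) If $\varsigma>0$ and $\liminf\alpha(\sigma)>0$, then $\mathcal R(\sigma,\alpha)\to0$. Hence $\rho_K(x_\alpha,x^\dagger)\to0$ also for infinite $\Lambda$.*

*Proof.* Dropping $\ell$ from $E$ gives

$$E(\alpha)\ge2A_l^{-\theta}(\alpha\sigma^2\varrho^p)^{\theta/2}\varrho^{1-\theta}. \tag{8}$$

Thus $\liminf_{\alpha\to\infty}f(\alpha)\ge\min\{1,2\varrho\}-q>0$ for small $\sigma$, whereas $\limsup_{\alpha\to0}f(\alpha)\le-q<0$. By continuity there is a root.

(a) Suppose that $\alpha\sigma^2$ stays away from $0$ along a sequence $\sigma\to0$. Then $\alpha\to\infty$, so $\min\{1,E(\alpha)\}=q+\tau(\alpha)\to0$. This contradicts (8). Hence $\alpha\sigma^2\to0$, and so $\sigma^2T\to0$.

As $\Lambda$ is finite, (4) gives a constant $K$ with $\|h\|\le K\|Ah\|$ for all $h$. By (2), (3) and (6),

$$\rho_K(x_\alpha,x^\dagger)\le\max\{2K\sigma\sqrt T,\ \sigma\}\to0 .$$

(b) For those $\sigma$ with $\alpha\le L$, the lower bound on $\alpha$ gives $\mathcal R=O(\sigma^\theta L)\to0$. For those with $\alpha>L$, we have $\min\{1,E(\alpha)\}\le q+\tau(L)\to0$. Since $2\ell\ge L$, also $2A_l^{-\theta}\mathcal R\le E(\alpha)$, so again $\mathcal R\to0$. ∎

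**Remarks.**

- The condition on $\alpha$ in (b) is automatic for $\tau_{\rm II}$, because every root has $\tau(\alpha)\le1$. For $\tau_{\rm I}$ it can always be met when $\varsigma>0$. Indeed, $f(1)\to-\tau(1)<0$, so there is a root in $(1,\infty)$ for small $\sigma$.
- The explicit constant in the rule is not lost. Suppose that $\alpha$ solves (7) and $\mathbb P(\|x^\dagger\|_{s,p}>\varrho)\le\tau(\alpha)$. Then $\mathbb P(Z>2\ell+\alpha\varrho^p)\le q+\tau(\alpha)\le E(\alpha)$. Hence (3) and (5) give $\rho_K(x_\alpha,x^\dagger)\le\min\{1,E(\alpha)\}$, with no further assumption on the law of $x^\dagger$.

## 4 Examples

### Explicit parameter choices

Under the assumptions of Theorem 2, no equation has to be solved. The choice $\alpha=(1+|\ln\sigma|)/\varrho^p$ gives, in all three models,

$$\rho_K(x_\alpha,x^\dagger)\le2C\,\big(\sigma\sqrt{1+|\ln\sigma|}\big)^{\theta}\varrho^{1-\theta}.$$

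Estimate (5) also controls the mean error, since $G$ is concave. In (M0), the choice $\alpha=m/\varrho^p$ gives $\mathbb EZ\le2m$, and so

$$\mathbb E\|x_\alpha-x^\dagger\|\le G(2m)\le4\Big(\frac{\sigma\sqrt m}{A_l}\Big)^\theta\varrho^{1-\theta}.$$

### The uncorrected rule need not converge

Take $m=n=d=p=1$ with a single index on scale $0$, and let

$$A=A_l=\tfrac12,\qquad \beta=\varsigma=1,\qquad x^\dagger=\varrho=1 .$$

Then

$$E(\alpha)^4=64\,\alpha\sigma^2\Big(1+\frac{2\ell}\alpha\Big)^3,\qquad q_0=\operatorname{erfc}(1)\approx0.157 .$$

Consider (7) with $q_0$ in place of $q$, for either $\tau$. Roots exist by the same continuity argument as above.

Every root satisfies $E(\alpha)\ge q_0$ and $\tau(\alpha)\le1-q_0$. The second inequality keeps $\alpha$ away from $0$. If $\alpha\le\ell^2$ along a sequence $\sigma\to0$, then $E(\alpha)^4=O(\sigma^2\ell^6)\to0$, contradicting the first inequality.

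So $\alpha>\ell^2$ for all small $\sigma$. Consequently $\ell/\alpha\to0$ and $\tau(\alpha)\to0$. The rule then gives $E(\alpha)\to q_0$, that is,

$$\hat\alpha=\alpha\sigma^2\to q_0^4/64 .$$

The solution $x_\alpha$ minimizes $\frac14(x-u)^2+\hat\alpha|x|$ with $u=1+2\sigma\xi$. Therefore

$$x_\alpha=\operatorname{sign}(u)\,(|u|-2\hat\alpha)_+\ \longrightarrow\ 1-q_0^4/32\ne x^\dagger\qquad\text{almost surely.}$$

Thus convergence fails for every choice of roots.

The constant $q_0$ is negligible at the problem size $m=2500$ used in the experiments of [1]. There, the moment computed in Step 2 gives $q_0=\mathbb P(\|\xi\|^2>2m)\le(2/e)^{m/2}<10^{-166}$.
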